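\documentclass[a4paper,11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\setlist{itemsep=.1\baselineskip,topsep=.3\baselineskip}

\begin{document}
\title{A conditional lower bound for difference constraints with variables restricted to a random or polynomial set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cifuentes, Soulignac, and Terlisky showed that $O(n+km)$ time suffices to solve $m$ difference constraints on $n$ unknowns over a set $D$ of $k$ numbers [arXiv:2211.05259]. Assuming that no randomized algorithm for Boolean formula satisfiability is exponentially faster than exhaustive search, we prove that no polynomial factor can be saved in the product $km$, even if $D$ is a uniformly random $k$-subset of $\{1,\ldots,M\}$, for any polynomial $M\geq 2k$, and can be preprocessed in polynomial time. The same holds for $D=\{f(1),\ldots,f(k)\}$, where $f$ is any increasing integer polynomial of degree at least two. The hard systems are sparse, and they exist for every polynomial relation between $m$ and $k$.
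\end{abstract}

\section{Introduction}

A \emph{difference constraint} is an inequality $u-v\leq b$, where $u$ and $v$ are unknowns and the \emph{bound} $b$ is a number. A \emph{system} consists of $n$ unknowns and $m$ difference constraints on them, and its \emph{graph} joins two unknowns when they share a constraint. A \emph{domain} is a set $D$ of $k$ numbers. We say that the system is \emph{feasible restricted to $D$} if some map $s$ from the unknowns to $D$, called a \emph{feasible solution}, makes all the inequalities true. In this article domains and bounds consist of integers of $O(\log k)$ bits, time is measured on the word RAM, and logarithms are binary.

Fishburn~\cite{Fishburn} decided feasibility restricted to $D$ in $O(kmn)$ time, and Cifuentes, Soulignac, and Terlisky~\cite{CST} brought the cost of his algorithm down to $O(n+km)$. For some domains much less is needed. If $D=\{a+d,\ldots,a+kd\}$ with $d>0$, replace each unknown by its position in $D$ and each bound $b$ by $\lfloor b/d\rfloor$, truncated to $[-k,k]$, and confine the positions to $[1,k]$ relative to one new unknown. What remains is a shortest path problem with integer weights, which the randomized algorithm of Bernstein, Nanongkai, and Wulff-Nilsen~\cite{BNW} solves in $(n+m)\log^{O(1)}(nk)$ time. In the clock skew application discussed in~\cite{CST}, the domain is the set of available delays, so one domain may serve many systems. Hence it is natural to ask how many domains admit an algorithm faster than the one in~\cite{CST}, when there is time to study the domain in advance.

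We show that such domains are the exception, under the following assumption. A \emph{formula} $F$ is a binary tree of $\wedge$ and $\vee$ gates whose $|F|$ leaves are literals or constants. The \emph{formula hypothesis} states that there is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides the satisfiability of formulas with $N$ variables in $2^{(1-\varepsilon)N}|F|^{O(1)}$ time. Hypotheses of this kind were proposed by Abboud et al.~\cite{AHVW}; see also~\cite{Lampis}. The Strong Exponential Time Hypothesis, which concerns clauses of bounded width, was refuted in 2026, but its analogue for clauses of unbounded width remains open~\cite[Section~1.2]{MIT}. The randomized version of this analogue implies the formula hypothesis.

Fix $\gamma>0$ and consider the systems with $n,m\leq k^\gamma$, which the algorithm in~\cite{CST} solves in $O(k^{1+\gamma})$ time. Under the formula hypothesis, Theorem~\ref{thm:lower} states that this exponent cannot be lowered, even after polynomial preprocessing of $D$, for two thirds of the $k$-subsets of $\{1,\ldots,M\}$. Here $M\geq 2k$ is any polynomial in $k$. Nor can it be lowered for an efficiently recognizable class containing an inverse polynomial fraction of these subsets, or for the single domain $\{f(1),\ldots,f(k)\}$, where $f$ is an increasing integer polynomial of degree at least two. Thus, among polynomial domains, only the arithmetic progressions allow a polynomial improvement. These results follow from two unconditional reductions (Theorems~\ref{thm:poly} and~\ref{thm:random}). The systems that we build have graphs of treewidth at most two. So, the lower bound is tight in terms of $k$ and $m$, but it does not exclude an improvement for systems with many more constraints than unknowns.

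The closest earlier result is due to Day, Kosche, Manea, and Schmid~\cite[Theorem~3.3]{DKMS}, who proved a quadratic lower bound for matching subsequences with gaps of bounded length, under the Orthogonal Vectors Hypothesis. Their problem translates into ours: store letter $a$ at position $i$ of a text of length $k$ as the number $2ka+i$, and take one unknown for each letter of the pattern. This excludes $O((km)^{1-\varepsilon})$ time, but only for domains designed to encode a set of vectors. Abboud and Vassilevska Williams~\cite{AV} showed that lower bounds of this type can survive when one side of the input is fixed in advance; their fixed side is again designed by the reduction. Our reductions have no control over the domain. The main obstacle is that a feasible system stays feasible when $D$ grows, so no constraint can demand that an interval be free of elements of $D$. A random domain has crowded regions, and a single one where the gadgets malfunction can make the system feasible. Section~\ref{sec:random} overcomes this by running the gadgets at several scales, in such a way that no region is crowded enough to spoil all of them.

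\section{A network for each formula}

Let $r$ be a positive integer and $Q\geq 2$ be a power of two. Consider a formula $F$ with $r\log Q$ variables, some of which may be unused, divided into $r$ \emph{blocks} of equal size. A \emph{symbol} is a pair $\pi=(i,\sigma)$ with $1\leq i\leq r$ and $0\leq\sigma<Q$, which we read in binary as a truth assignment to the $i$-th block. Thus, each truth assignment $\alpha$ to all the variables corresponds to a set $T_\alpha$ of $r$ symbols.

A \emph{network} is a directed multigraph with two distinguished nodes, the \emph{source} and the \emph{sink}, in which every arc is labeled with a symbol or with $0$. It \emph{accepts} a set $T$ of symbols when its nodes can be partitioned into \emph{low} and \emph{high} so that the source is low, the sink is high, and every arc from a low node to a high node has its label in $T$.

We need networks that cannot be fooled by a few extra symbols. The device that achieves this is an adaptation of Marx's use of perfect hash functions for monotone circuits~\cite{Marx}. The passage from formulas to series-parallel graphs is classical~\cite{Shannon}.

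\begin{lemma}\label{lem:network}
Fix positive integers $r$ and $C$. Given $Q$ and $F$, a network with the following properties can be built in $O(Q(\log Q)^{C^2}|F|)$ time:
\begin{enumerate}[a)]
 \item It is a subgraph of a series-parallel graph whose terminals are the source and the sink.
 \item If $\alpha$ satisfies $F$, then it accepts $T_\alpha$.
 \item If it accepts a set of at most $C$ symbols, then $F$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be a set of at most $C^2$ variables and $\beta$ be a truth assignment to $J$. A symbol is \emph{compatible} with $\beta$ if the two agree on their common variables. Obtain $F_{J,\beta}$ from $F$ by replacing each literal with the disjunction of those symbols of its block that make it true and are compatible with $\beta$; an empty disjunction is the constant $0$. Then
\[
 \Phi=\bigwedge_J\bigvee_\beta F_{J,\beta}
\]
is a formula without negations whose variables are the symbols, and $|\Phi|=O(Q(\log Q)^{C^2}|F|)$. We evaluate it at a set $T$ by making exactly the symbols in $T$ true.

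If $\alpha$ satisfies $F$, then $\Phi(T_\alpha)=1$, as we can take $\beta=\alpha|_J$ for every $J$. Conversely, suppose $\Phi(T)=1$ and $|T|\leq C$. For every two symbols of $T$ from the same block, put in $J$ one variable on which they differ. Then $|J|\leq C^2$, hence $F_{J,\beta}(T)=1$ for some $\beta$. By the choice of $J$, each block has at most one symbol in $T$ compatible with $\beta$, so these symbols extend to a truth assignment $\alpha$. Every literal whose replacement is true at $T$ is true under $\alpha$. Since $F$ has only $\wedge$ and $\vee$ gates, $\alpha$ satisfies $F$.

It remains to build a network as in a) that accepts $T$ if and only if $\Phi(T)=1$. We proceed by induction on $\Phi$. A symbol or the constant $0$ becomes an arc from the source to the sink with that label, while the constant $1$ becomes a source and a sink with no arc. For a conjunction, identify the two sources and identify the two sinks; the result accepts $T$ exactly when both parts do. For a disjunction, identify the sink of the first part with the source of the second. In a partition showing that the result accepts $T$, the shared node is either high, and the first part accepts $T$, or low, and the second part does. Conversely, a partition for the first part is extended by making the whole second part high, and one for the second part by making the whole first part low.
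\end{proof}

\section{A reduction for polynomial domains}

Let $f$ be a polynomial with integer coefficients and degree at least two that is increasing on $[1,\infty)$, and let $D=\{f(1),\ldots,f(k)\}$. We represent low and high by two consecutive elements $f(t)$ and $f(t+1)$. The $i$-th symbol of a truth assignment is given by the distance from $f(t)+a_i$ down to $D$, for a suitable number $a_i$. Encoding a whole assignment in the remainders of one integer is an old idea, used for instance by Lagarias~\cite{Lagarias}. We find $t$ with the usual nested intervals argument for lacunary sequences.

\begin{theorem}\label{thm:poly}
Fix $f$ as above and $0<\delta<1$, and let $k$ be large enough. Every formula $F$ with at most $(1-\delta)\log k$ variables can be transformed into a system such that:
\begin{enumerate}[a)]
 \item The system is built in $O(k^\delta|F|)$ time and its graph has treewidth at most two.
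 \item If the system is feasible restricted to $D=\{f(1),\ldots,f(k)\}$, then $F$ is satisfiable.
 \item If $F$ is satisfiable, then the system is feasible restricted to $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r$ with $3/(r+3)<\delta$, and let $Q$ be the largest power of two not exceeding $k^{1/(r+3)}$. Then $r\log Q\geq(1-\delta)\log k$. Let $\tau=\lfloor k/2\rfloor$ and $L=f'(\tau)$. Since $f$ has degree at least two and $k$ is large, $f''$ is positive on $[\tau,\infty)$, and there is an integer $A\geq1$ depending only on $f$ such that
\begin{equation}\label{eq:second}
 \frac{L}{A\tau}\leq f''\leq\frac{AL}{\tau}\quad\text{on }[\tau,2\tau].
\end{equation}
Define
\[
 \omega=\frac{L}{8Q},\qquad \Delta=\frac{\tau}{8AQ},\qquad B=128A^2Q,\qquad a_i=\frac{L\Delta}{B^i}\quad(1\leq i\leq r).
\]
As $\Delta=\Omega(Q^{r+2})$, we have $\Delta\geq 2B^{r+1}$, thus $2L\leq a_i\leq L\Delta/128$. By~\eqref{eq:second},
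\begin{equation}\label{eq:first}
 f'\geq L\quad\text{on }[\tau,\infty)\qquad\text{and}\qquad f'\leq L+\omega\quad\text{on }[\tau,\tau+\Delta].
\end{equation}

Take the network of Lemma~\ref{lem:network} for $C=r$, with source $x$ and sink $y$. Its nodes are unknowns of the system. Add an unknown $x'$ and the constraints $x-x'\geq f(\tau)-f(1)$ and $y-x\geq1$. For each arc $uv$ labeled $0$, add $v-u\leq0$. For each arc $uv$ labeled $(i,\sigma)$, add a new unknown $z$ and the two constraints
\begin{equation}\label{eq:arc}
 v-L-2\omega\;\leq\;z-a_i+3\sigma\omega\;\leq\;u.
\end{equation}
Because $D$ consists of integers, the bounds can be rounded down without changing the solutions.

a) The time follows from Lemma~\ref{lem:network}, as $Q\leq k^{\delta/3}$. The graph arises from the network by subdividing arcs, joining the source with the sink, and attaching a leaf. Hence, it has treewidth at most two by Lemma~\ref{lem:network}a).

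b) Let $s$ be a feasible solution. Since $s(x')\geq f(1)$, we have $s(x)=f(t)$ with $t\geq\tau$. Call a node low if its value is at most $f(t)$, and high otherwise. Then $x$ is low, $y$ is high, and high nodes have value at least $f(t)+L$ by~\eqref{eq:first}. An arc from a low node to a high node cannot have label $0$. If its label is $(i,\sigma)$, then~\eqref{eq:arc} implies that $D$ meets the interval
\[
 [\,f(t)+a_i-3\sigma\omega-2\omega,\; f(t)+a_i-3\sigma\omega\,].
\]
For a fixed $i$, these $Q$ intervals are pairwise disjoint, and all of them lie in an interval of length $3Q\omega<L$ located above $f(\tau)$. By~\eqref{eq:first}, at most one of them meets $D$. Thus the network accepts a set of at most $r$ symbols, and $F$ is satisfiable by Lemma~\ref{lem:network}c).

c) Let $\alpha$ satisfy $F$, with $T_\alpha=\{(i,\sigma_i)\mid 1\leq i\leq r\}$, and let $I_r=[\tau,\tau+B^{r+1}/2]\subseteq[\tau,\tau+\Delta/4]$. For real $t\in I_r$, define $\varphi_i(t)>0$ by $f(t+\varphi_i(t))=f(t)+a_i$. The first part of~\eqref{eq:first} gives $\varphi_i(t)\leq\Delta B^{-i}$. Hence $t+\varphi_i(t)\leq\tau+\Delta/2$, and the second part gives $\varphi_i(t)\geq\Delta B^{-i}/2$. Differentiating, and applying~\eqref{eq:second} and~\eqref{eq:first},
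\begin{equation}\label{eq:slope}
 -\varphi_i'(t)=\frac{f'(t+\varphi_i(t))-f'(t)}{f'(t+\varphi_i(t))}
 \in\left[\frac{\Delta}{4A\tau B^i},\frac{A\Delta}{\tau B^i}\right]
 =\left[\frac{4}{B^{i+1}},\frac{1}{8QB^i}\right].
\end{equation}
Let $Y_i=[3\sigma_i/(8Q),(3\sigma_i+1/2)/(8Q)]\subseteq[0,1/2]$. For $i=r,\ldots,1$, suppose $I_i\subseteq I_r$ is a closed interval of length $B^{i+1}/2$. By~\eqref{eq:slope}, $\varphi_i(I_i)$ has length at least $2$, so it contains a translate of $Y_i$ by an integer. This translate has length $1/(16Q)$ and, again by~\eqref{eq:slope}, its preimage contains a closed interval $I_{i-1}\subseteq I_i$ of length $B^i/2$. In the end, $I_0$ contains an integer $t$. For each $i$ we can write $t+\varphi_i(t)=p_i+\theta_i$, where $p_i\geq\tau$ is an integer and $\theta_i\in Y_i$. By~\eqref{eq:first},
\begin{equation}\label{eq:remainder}
 f(t)+a_i-f(p_i)\in[\theta_iL,\theta_i(L+\omega)]\subseteq[3\sigma_i\omega,3\sigma_i\omega+\omega].
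\end{equation}

Take a partition showing that the network accepts $T_\alpha$. Let $s$ map the low nodes to $f(t)$, the high nodes to $f(t+1)$, and $x'$ to $f(1)$. Only the constraints~\eqref{eq:arc} remain to be satisfied. If $u$ is low and $v$ is high, then $\sigma=\sigma_i$, and we let $s(z)=f(p_i)$. By~\eqref{eq:remainder}, the middle term of~\eqref{eq:arc} lies in $[f(t)-\omega,f(t)]$, which suffices because $f(t+1)\leq f(t)+L+\omega$. Otherwise $s(v)\leq s(u)$, and we let $s(z)$ be the largest element of $D$ not exceeding $s(u)+a_i-3\sigma\omega$. This number lies between $f(\tau)$ and $f(t+1+a_i/L)\leq f(\tau+\Delta-1)$. By~\eqref{eq:first}, it exceeds $s(z)$ by at most $L+\omega$, so~\eqref{eq:arc} holds.
\end{proof}

\section{A reduction for random domains}\label{sec:random}

Fix $0<\delta<1$ and $c\geq2$, and let $D\subseteq\{1,\ldots,M\}$ with $2k\leq M\leq k^c$. In this section $k$ is large in terms of $\delta$ and $c$, and hidden constants depend only on $\delta$ and $c$. Fix an integer $\kappa\geq\max\{6/\delta,c+4\}$ and the constants
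\[
 R=\kappa^2,\qquad g=R^R,\qquad K=\kappa g,\qquad r=K-4g,\qquad E=Rg=\kappa K,\qquad C=3\kappa E^2.
\]
Let $P=\lfloor k^{1/K}\rfloor$, and let $Q$ be the largest power of two not exceeding $P^{1-1/\kappa}$. Note that $P^K=\Theta(k)$ and
\[
 r\log Q=(1-4/\kappa)(1-1/\kappa)\log k-O(1)\geq(1-\delta)\log k.
\]

We first pass to a sparse subset of $D$. Let $p=k/M\leq1/2$, let $\ell=O(\log k)$ be the least positive integer with $p^\ell\leq1/P$, and let $\mu=\lceil M/\ell\rceil$. Define
\[
 D^*=\{d\mid d,d+\mu,\ldots,d+(\ell-1)\mu\in D\}.
\]
Let $w=\lfloor 1/(Pp^\ell)\rfloor\geq1$. For $t\in\mathbb Z$, \emph{cell} $t$ is the set of integers in $(tw,(t+1)w]$. Cell $t$ is \emph{occupied} if it meets $D^*$, and it is \emph{lit} if one of the cells $t-1$, $t$, $t+1$ is occupied. A set of cells is occupied or lit when all its members are. To \emph{probe} an unknown $u$ at an integer $a$ is to add a new unknown $u'$ with the constraints $-w\leq u'-u-aw\leq w$. Suppose the value of $u$ belongs to cell $t$. If $t+a$ is occupied, then the probe can be satisfied with a value in $D^*$. If the probe is satisfied with a value in $D^*$, then $t+a$ is lit.

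For $1\leq j\leq R$ and each symbol $\pi=(i,\sigma)$, define
\begin{gather*}
 \rho_j=P^{4j},\qquad\lambda_j=P^{4j+3},\qquad H=P^{4R+4},\\
 V_j=\{0,H,2H,\ldots,4jH\},\qquad h_\pi=(4R+1+(i-1)Q+\sigma)H.
\end{gather*}
Finally, let $G$ be the set of sums $i_1\lambda_1+\cdots+i_R\lambda_R$ with $i_1,\ldots,i_R\in\{0,\ldots,R-1\}$, and let $G^+$ be the set of such sums with coefficients in $\{0,\ldots,R\}$. Then $|G|=g$ and $|G^+|=(R+1)^R<3g$.

Algorithm~\ref{alg:random} makes $R$ copies of the network. In the $j$-th copy, low and high are meant to be values in cells $t$ and $t+\lambda_j$. This copy malfunctions if some node takes a value well between them, and the probes at $G$ prevent that from happening in all copies at once. Indeed, the intended values of all the copies together need fewer than $3g$ occupied cells, because $G$ and all the sets $\lambda_j+G$ lie inside $G^+$. In contrast, we shall see that intermediate values in all the copies need $Rg$ lit cells. A cell is occupied with probability about $1/P$, so a random domain contains prescribed patterns of up to about $K$ cells. Our constants satisfy $3g\ll K\ll Rg$. Hence the first pattern occurs, with room for $r$ more cells that spell a truth assignment, whereas the second does not occur.

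\begin{algorithm}
\caption{Reduction for random domains}\label{alg:random}
\begin{algorithmic}[1]
 \Require Integers $k$ and $M$, and a formula $F$ with at most $(1-\delta)\log k$ variables
 \Ensure A system of difference constraints
 \State Make $R$ copies of the network of Lemma~\ref{lem:network} and identify their sources into one node $x$
 \State Take each node as an unknown and probe it at every $a\in G$\label{step:node}
 \For{$j:=1,\ldots,R$}
  \State Add $y_j-x\geq(\lambda_j-1)w$, where $y_j$ is the sink of the $j$-th copy\label{step:sink}
  \ForAll{arcs $uv$ of the $j$-th copy labeled $0$}
   \State Add $v-u\leq0$\label{step:zero}
  \EndFor
  \ForAll{arcs $uv$ of the $j$-th copy labeled with a symbol $\pi$}
   \State Add a new unknown $z$ with $v-(\lambda_j+1)w\leq z\leq u$\label{step:arc}
   \State Probe $z$ at every $a\in V_j\cup\{h_\pi\}$\label{step:probe}
  \EndFor
 \EndFor
 \State For each unknown $u$ created so far and $1\leq i<\ell$, add a new unknown $u_i$ with $u_i-u=i\mu$\label{step:thin}
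\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Fix $0<\delta<1$ and $c\geq2$. Let $k$ be large enough and $2k\leq M\leq k^c$. There is a family $\mathcal D$, containing all but a fraction $k^{-c}$ of the $k$-subsets of $\{1,\ldots,M\}$, such that the following holds for every $D\in\mathcal D$ and every formula $F$ with at most $(1-\delta)\log k$ variables:
\begin{enumerate}[a)]
 \item Algorithm~\ref{alg:random}, which does not read $D$, builds in $O(k^\delta|F|)$ time a system whose graph has treewidth at most two.
 \item If the system is feasible restricted to $D$, then $F$ is satisfiable.
 \item If $F$ is satisfiable, then the system is feasible restricted to $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal D$ consist of the $k$-subsets with the following properties.
\begin{enumerate}[(i)]
 \item For every truth assignment $\alpha$ there is a cell $t$ such that $t+(G^+\cup V_R\cup\{h_\pi\mid\pi\in T_\alpha\})$ is occupied and, for every $j$ and every symbol $\pi$, each of the open intervals $(t-\lambda_j,t)$ and $(t,t+\lambda_j)$ contains a cell $t'$ with $t'+(V_j\cup\{h_\pi\})$ occupied.
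 \item For every occupied cell $t$ there is a $j$ such that $t'+G$ is lit for no cell $t'$ with $t+\rho_j<t'<t+\lambda_j-\rho_j$.
 \item For every occupied cell $t$ and every $j$, there are at most $C$ symbols $\pi$ such that $t'+(V_j\cup\{h_\pi\})$ is lit for some cell $t'$ with $|t'-t|\leq\rho_j+1$.
\end{enumerate}

We begin by bounding the fraction of subsets outside $\mathcal D$. Put each element of $\{1,\ldots,M\}$ in $D$ independently with probability $p$. The most likely value of $|D|$ is $k$, and $|D|<2k$ with probability at least $1/2$ by Markov's inequality. Thus $|D|=k$ with probability at least $1/(4k)$, and $D$ is a uniform $k$-subset conditioned on this event. Since $\kappa\geq c+4$, it is enough to show that each of (i)--(iii) fails with probability $O(k^{2-\kappa})$, that is, $O(P^{2K-E})$, in the independent model.

The set $D^*$ lies in $\{1,\ldots,M^*\}$, where $M^*=M-(\ell-1)\mu$ and $M/(2\ell)\leq M^*\leq\mu$. These numbers are distinct modulo $\mu$, so they belong to $D^*$ independently, each with probability $p^\ell$. Moreover, $1/(2P)\leq wp^\ell\leq1/P$, and $p^{\ell-1}\geq 1/P$ by the choice of $\ell$. Hence $p\leq1/w\leq2Pp$, which yields $k/(2\ell)\leq M^*/w\leq2Pk$. We obtain three facts:
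\begin{itemize}
 \item Only $O(P^{K+1})$ cells meet $\{1,\ldots,M^*\}$, and no other cell is ever occupied.
 \item Cells are occupied independently. Each of the cells $0,\ldots,P^{K-1}$ lies inside $\{1,\ldots,M^*\}$, so it is occupied with probability at least $wp^\ell/2\geq1/(4P)$.
 \item Cells at pairwise distance at least $3$ are lit independently, each with probability at most $3/P$.
\end{itemize}

For (i), let $\Lambda=P^{4R+6}$, and take as candidates for $t$ the first $P^{K-4R-8}$ positive multiples of $\Lambda$. All the cells that (i) mentions for a candidate $t$ are at distance less than $\Lambda/2$ from $t$, so they lie between $0$ and $P^{K-1}$. Fix $\alpha$. The first condition in (i) involves at most $3g+4R+r=K-g+4R$ cells. Hence the candidates meet it independently, each with probability $\Omega(P^{g-K-4R})$. Since $g\geq8R+9$, the probability that none does is $e^{-\Omega(P)}$. Now fix a candidate $t$, an index $j$, a symbol $\pi$, and one of the two intervals. The $P^{4j+3}-1$ cells $t'$ in the interval are distinct modulo $H$, so the sets $t'+(V_j\cup\{h_\pi\})$ are pairwise disjoint. Each has $4j+2$ cells, thus the probability that none is occupied is $e^{-\Omega(P)}$. There are $P^{O(1)}$ choices in all, so (i) fails with probability $e^{-\Omega(P)}$.

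If (ii) fails at $t$, then there are integers $o_1,\ldots,o_R$ with $\rho_j<o_j<\lambda_j-\rho_j$ such that every $t+o_j+G$ is lit. We claim that the $Rg=E$ numbers $o_j+a$, for $1\leq j\leq R$ and $a\in G$, are at pairwise distance at least $3$. Two of them with the same $j$ differ by a nonzero multiple of $\lambda_1$. Consider then $o_j+a$ and $o_i+a'$ with $i<j$. As $\lambda_j$ divides $\lambda_{j+1},\ldots,\lambda_R$, we have $a-a'\equiv e\pmod{\lambda_j}$ for some $e$ with $|e|\leq R(\lambda_1+\cdots+\lambda_{j-1})\leq2R\lambda_{j-1}$. Since $\rho_j=P\lambda_{j-1}$,
\[
 |e-o_i|\leq(2R+1)\lambda_{j-1}\leq\rho_j-3.
\]
So $(o_j+a)-(o_i+a')$ is congruent modulo $\lambda_j$ to $o_j+e-o_i$, which lies between $3$ and $\lambda_j-3$. This proves the claim. Summing over $t$ and $o_1,\ldots,o_R$, and using $1+R(4R+3)\leq K$, we conclude that (ii) fails with probability at most
\[
 O(P^{K+1})\cdot\lambda_R^R\cdot(3/P)^E=O(P^{2K-E}).
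\]

For (iii), fix $t$ and $j$, and call $t'$ \emph{active} if $|t'-t|\leq\rho_j+1$ and $t'+V_j$ is lit. Among any $3E$ active cells, $E$ are congruent modulo $3$. Since $H\geq2\rho_j+5$, their sets $t'+V_j$ together have $(4j+1)E$ cells at pairwise distance at least $3$. Thus the probability of having $3E$ or more active cells is at most
\[
 (2\rho_j+3)^E(3/P)^{(4j+1)E}=O(P^{-E}).
\]
Similarly, for a fixed $t'$, the probability that $t'+h_\pi$ is lit for $\kappa E$ or more symbols $\pi$ is at most $(3rQ/P)^{\kappa E}=O(P^{-E})$. There are $O(P^{K+1})$ relevant pairs $(t,j)$ and $O(P^{K+1})$ relevant cells $t'$. Outside these events, at most $3E\cdot\kappa E=C$ symbols are counted in (iii). Therefore, (iii) fails with probability $O(P^{K+1-E})$, and $\mathcal D$ is as large as stated.\hfill$\triangle$

Now fix $D\in\mathcal D$. By Step~\ref{step:thin}, the output is feasible restricted to $D$ if and only if the system built before that step is feasible restricted to $D^*$. We work with the latter system in b) and c).

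a) The numbers $\ell$, $\mu$, $w$, $P$, and $Q$ are computed in $\log^{O(1)}k$ time. The rest takes $O(\ell Q(\log Q)^{C^2}|F|)=O(P|F|)$ time, and $P\leq k^\delta$. Each copy of the network is modified by subdividing arcs and joining the source with the sink, so it has treewidth at most two. Gluing the copies at $x$ and repeatedly attaching leaves preserves this property.

b) Let $s$ be a feasible solution restricted to $D^*$, let $t$ be the cell of $s(x)$, and take $j$ as in (ii). For each node $u$ of the $j$-th copy, let $t_u$ be the cell of $s(u)$. By Step~\ref{step:node}, $t_u+G$ is lit. Hence either $t_u\leq t+\rho_j$, and we call $u$ low, or $t_u\geq t+\lambda_j-\rho_j$, and we call $u$ high. The source is low, and the sink is high by Step~\ref{step:sink}. Let $uv$ be an arc from a low node to a high node. By Step~\ref{step:zero}, its label is a symbol $\pi$. By Step~\ref{step:arc}, the cell $t'$ of the corresponding value $s(z)$ satisfies
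\[
 t-\rho_j-1\leq t_v-\lambda_j-1\leq t'\leq t_u\leq t+\rho_j,
\]
while $t'+(V_j\cup\{h_\pi\})$ is lit by Step~\ref{step:probe}. By (iii), such arcs carry at most $C$ different labels. So the network accepts a set of at most $C$ symbols, and $F$ is satisfiable by Lemma~\ref{lem:network}c).

c) Let $\alpha$ satisfy $F$, take $t$ as in (i), and fix a partition showing that the network accepts $T_\alpha$. Because $0,\lambda_j\in G^+$, there are elements $d,d_j\in D^*$ in cells $t$ and $t+\lambda_j$, respectively, and
\begin{equation}\label{eq:swing}
 (\lambda_j-1)w<d_j-d<(\lambda_j+1)w.
\end{equation}
Let $s$ map the low nodes of the $j$-th copy to $d$ and its high nodes to $d_j$. The probes of Step~\ref{step:node} can be satisfied because $G$ and $\lambda_j+G$ lie in $G^+$. The constraints of Steps~\ref{step:sink} and~\ref{step:zero} hold by~\eqref{eq:swing} and the choice of the partition. Finally, consider an arc $uv$ of the $j$-th copy labeled with a symbol $\pi$.
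\begin{itemize}
 \item If $u$ is low and $v$ is high, then $\pi\in T_\alpha$. Let $s(z)=d$.
 \item If both are low, take $s(z)\in D^*$ in the cell $t'\in(t-\lambda_j,t)$ given by (i). Then $d-\lambda_jw<s(z)<d$.
 \item If $u$ is high, take $s(z)\in D^*$ in the cell $t'\in(t,t+\lambda_j)$ given by (i). Then $d<s(z)<d_j$.
\end{itemize}
The cells $t'$ are occupied because $0\in V_j$. In each case the constraints of Step~\ref{step:arc} hold by~\eqref{eq:swing}, and the probes of Step~\ref{step:probe} can be satisfied by (i).
\end{proof}

\section{The lower bound}

For rationals $\gamma,\varepsilon>0$, a \emph{$(\gamma,\varepsilon)$-solver} is a randomized algorithm that preprocesses a domain $D$ in $k^{O(1)}$ time, and afterwards spends $O(k^{1+\gamma-\varepsilon})$ time on a given system with $n,m\leq k^\gamma$. It is \emph{correct for $D$} if, for each such system whose graph has treewidth at most two, it decides feasibility restricted to $D$ with probability at least $2/3$. An algorithm that never errs, but meets these time bounds only for some domains, becomes a solver that is correct for those domains when it is stopped by a clock.

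To absorb the preprocessing, we split one formula into many systems over the same small domain. This step is standard; see~\cite[Section~7]{GRS}.

\begin{theorem}\label{thm:lower}
Let $\gamma,\varepsilon>0$ be rational and $c\geq0$. Let $f$ and $M$ be polynomials with integer coefficients, where $f$ has degree at least two and is increasing on $[1,\infty)$, and $M(k)\geq2k$. The formula hypothesis is false if some $(\gamma,\varepsilon)$-solver has one of the following properties:
\begin{enumerate}[a)]
 \item For every large $k$, it is correct for $\{f(1),\ldots,f(k)\}$.
 \item For every large $k$, it is correct for at least two thirds of the $k$-subsets of $\{1,\ldots,M(k)\}$.
 \item It is correct for every domain in a class that can be recognized in polynomial time and contains, for every large $k$, at least a fraction $k^{-c}$ of the $k$-subsets of $\{1,\ldots,M(k)\}$.
\end{enumerate}
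\end{theorem}

\begin{proof}
We may assume $\varepsilon\leq1$. Let $\delta=\min\{\gamma,\varepsilon\}/4$. We use the reduction of Theorem~\ref{thm:poly} in case a). In cases b) and c) we use that of Theorem~\ref{thm:random}, with its constant $c$ replaced by some $c'\geq c+2$ such that $M(k)\leq k^{c'}$ for large $k$. Call a domain \emph{good} if the solver is correct for it and, in cases b) and c), it belongs to $\mathcal D$.

For large $k$, we can produce in $k^{O(1)}$ time a domain that is good with probability at least $2/3-o(1)$. In case a) we list it. In case b) we sample a uniform $k$-subset. In case c) we sample $\lceil k^{c+1}\rceil$ uniform $k$-subsets and keep the first one in the class. There is one with probability $1-o(1)$, and it is then uniform in the class, so it lies outside $\mathcal D$ with probability at most $k^{c-c'}$. Fix an integer $a\geq1+\gamma$ such that producing and preprocessing the domain take $O(k^a)$ time.

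Let $F$ be a formula with $N$ variables, all of which occur in $F$, with $N$ large. Let $k=2^{\lfloor N/(2a)\rfloor}$. If $|F|>k^{\delta/2}$, then exhaustive search takes $|F|^{O(1)}$ time. Otherwise, divide the variables into three groups of sizes
\[
 N_1=\lfloor(1-\delta)\log k\rfloor,\qquad N_2=\lfloor(\gamma-2\delta)\log k\rfloor,\qquad N_3=N-N_1-N_2\geq 0.
\]
For each truth assignment $\beta$ to the third group, let $F_\beta$ be the disjunction of the $2^{N_2}$ formulas obtained from $F$ by substituting $\beta$ and a truth assignment to the second group. Then $F$ is satisfiable if and only if some $F_\beta$ is. Each $F_\beta$ has at most $N_1$ variables and $k^{\gamma-3\delta/2}$ leaves. The reduction turns it in $O(k^{\gamma-\delta/2})$ time into a system, which therefore has $n,m\leq k^\gamma$.

Produce one domain $D$ and preprocess it with $\Theta(N)$ independent runs of the solver. Give each of the $2^{N_3}$ systems to all the runs, take the majority answer, and undo the changes to their memory. Declare $F$ satisfiable if some system is reported feasible. If $D$ is good, then all the majorities are right with probability $1-o(1)$, and so is the final answer. Hence we succeed with probability at least $3/5$, which a constant number of repetitions raises above $2/3$. As $2^{N_3}\leq4\cdot2^Nk^{3\delta-1-\gamma}$, the total time is
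\[
 N^{O(1)}\left(k^a+2^{N_3}k^{1+\gamma-\varepsilon}\right)\leq N^{O(1)}\left(2^{N/2}+2^Nk^{-\varepsilon/4}\right)\leq2^{(1-\varepsilon/(8a))N}|F|^{O(1)},
\]
contrary to the formula hypothesis.
\end{proof}

\end{document}
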